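# How Many Reusable Models Must Online Regression with Changepoints Store?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online regression methods that reuse models match each phase of a data stream to a stored model or add a new one. This paper asks how large the library must become when only $K$ functions generate the data. Matches are irrevocable, and phases matched together must be fit within $\epsilon$ by one function of the class. Changepoints are known, outputs are noise-free, and computation is unlimited.

For linear models with $D$ features and an inverse-polynomial tolerance, $O(\log D)$ generating functions can force $\Omega(D^2)$ stored models when the inputs are adaptive or the rule is deterministic. This is tight up to logarithmic factors, while a randomized rule facing oblivious inputs needs only $\tilde\Theta(D)$. For norm-bounded linear or Gaussian kernel models in sufficiently high dimension, with $K$ growing, the gap is exponential. For Lipschitz functions in fixed dimension with covering number $N$, the optimum is $N^{1\pm o(1)}$ in both cases, provided $4\lceil\log_2 2N\rceil\le K\le N^{o(1)}$ and $\epsilon\ge N^{-O(1)}$.

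**Index Terms**—Gaussian Processes, Model Reuse, Online Clustering, Lower Bounds

## I. INTRODUCTION

A data stream that switches among a few regimes invites a simple design: keep a library of models, and after each changepoint either resume a stored model or start a new one. The Gaussian Process Non-Bayesian Clustering (GP-NBC) algorithm of Grande, Walsh, Chowdhary, Ferguson and How [1] follows this design, and it gains speed by treating detection, regression and reuse separately.

The size of the library matters in two ways. The comparison step of GP-NBC takes time proportional to it. It is also reported as a measure of success: in the synthetic experiments of [1], GP-NBC finds the true number of models, which Dirichlet process methods need not do [2]. However, the analysis in [1] covers only learning and detection, and those experiments sample the whole domain in every phase. The problem statement allows adversarial inputs, under which two phases can agree on everything observed and still come from different functions.

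This paper determines how far any rule of this kind can control its library under such inputs. Table I summarizes the results, with $R$ the squared ratio of the norm bound to the tolerance. The main contribution is the pair of adaptive lower bounds for kernel classes. They use no complexity assumption and hold even with perfect detection and regression.

**TABLE I. Optimal library size** (precise conditions in Theorems 1–3)

| Class and regime | Adaptive inputs, or deterministic rule | Oblivious inputs, randomized rule |
|---|---|---|
| Lipschitz, $K\asymp\log N$ | $N^{1\pm o(1)}$ | $N^{1\pm o(1)}$ |
| Linear, $K\asymp\log D$, $R\asymp D\log^4D$ | $\tilde\Theta(D^2)$ | $\tilde\Theta(D)$ |
| Linear, $D$ large, $K\asymp R^{1/5}$ | $2^{\Omega(R^{1/5})}$ to $2^{O(R\log R)}$ | $\Omega(R)$ to $\tilde O(R^{7/5})$ |

These bounds concern the library, not the mistakes of arbitrary predictors. The rules giving the upper bounds show how tight the lower bounds are, and are not claimed to be efficient.

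## II. PRELIMINARIES

This section defines the clustering problem, reviews earlier work and fixes the function classes.

### A. Problem Definition

Let $\mathcal F$ be a class of real functions on a domain $U$, and let $\epsilon>0$ and $K\ge2$. An adversary fixes *models* $f_1,\dots,f_K\in\mathcal F$. A *phase* generated by $f_i$ is a finite set of pairs $(x,f_i(x))$. A function $g$ *fits* a phase if $|g(x)-y|\le\epsilon$ for each of its pairs $(x,y)$.

**Definition 1** A **rule** knows $\mathcal F$, $K$ and $\epsilon$, and may be randomized. It receives phases one at a time and irrevocably assigns each to an old or new cluster. For every cluster, some $g\in\mathcal F$ must fit all its phases.

The function $g$ may change as the cluster grows, just as a stored GP is updated when it is reused. A cluster may mix phases from different models.

**Definition 2** An **oblivious** adversary fixes a finite sequence of phases in advance. An **adaptive** adversary fixes only the models, and chooses each phase after seeing the earlier assignments. The minimax expected numbers of clusters against them are $C_{\rm ob}$ and $C_{\rm ad}$.

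Thus $C_{\rm ob}\le C_{\rm ad}$, while $K$ clusters always suffice in hindsight. A deterministic rule can be simulated in advance, so lower bounds on $C_{\rm ad}$ apply to it on fixed sequences.

The idealizations favor the rule. Suppose a method works from noisy outputs and, over $S$ phases, makes an invalid assignment with probability at most $\delta$. Simulate the noise, and open fresh clusters from the first invalid assignment onward. This gives a rule with at most $\delta S$ more clusters in expectation. Consecutive phases may share a model; separating them by phases of one additional model preserves the lower bounds.

### B. Related Work

Prediction with recurring models has been studied for experts [3], kernels [4], convex losses [5] and scalar means [6]. These results bound regret, and their learners need not commit phases to clusters.

Irrevocable clustering is a form of online coloring. Halldórsson and Szegedy [7] force $\Omega(n/\log n)$ colors on $O(\log n)$-colorable graphs with $n$ vertices. The lower bound in Theorem 1 is a translation of their construction. Upper bounds for graphs that need three or more colors grow polynomially with the number of vertices [8], whereas those below are independent of the number of phases. Theorem 3(a) is in the spirit of the linear lower bound for 2-colorable hypergraphs [9].

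The closest general method is online set cover [10]; see [11] for recent geometric refinements. Applied to a discretized class, the algorithm of [10] gives $\tilde O(KN^2)$ clusters for Lipschitz functions and $\tilde O(KD^3)$ for $D$ features. For small $K$, we lower both exponents by one and show that the new exponents are optimal. Set cover lower bounds do not transfer directly, because a cluster never commits to a function.

Our arguments also use weak nets, which are small point sets meeting every heavy set of a family. For convex sets, Matoušek [12] gave a lower bound exponential in the square root of the dimension, and [13] gave dimension-free approximate nets. Regression data define only affine subspaces, so a different construction is needed. It shares with [12] the idea of excluding concentrated and diffuse points by separate means.

### C. Function Classes

The *Lipschitz class* consists of the $L$-Lipschitz functions from a compact $U\subset\mathbb R^d$ to $[0,1]$. Its covering number $N$ is the least number of balls of radius $\epsilon/(4L)$, centered in $U$, that cover $U$.

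A *kernel class* is the ball of radius $B\ge\epsilon$ in the reproducing kernel Hilbert space of a kernel with $k(x,x)\le1$. Let $D\in[1,\infty]$ be the dimension of that space, and set
$$R=B^2/\epsilon^2,\qquad M=\lfloor\min(D,R)\rfloor .$$
The *linear class* has $k(x,x')=\langle x,x'\rangle$ on the unit ball of $\mathbb R^D$. By scaling, $C_{\rm ob}$ and $C_{\rm ad}$ depend on $(B,\epsilon)$ only through $R$. They are nondecreasing in $R$, since a smaller tolerance only constrains the rule.

A set $\mathcal S$ of phases is *admissible* if it has an exact interpolant of norm at most $B$. Its minimum-norm interpolant $\mu_{\mathcal S}$ is the noise-free GP posterior mean, with $\mu_\emptyset=0$.

## III. THE CLUSTERING ALGORITHMS

The obvious rule joins an old cluster whenever possible. The classical bad example for greedy coloring [14] shows that it can open exponentially many clusters.

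Take the Lipschitz class with $\epsilon\le1/3$, the constant models $0$ and $3\epsilon$, and $2n$ inputs $x_{j,b}$ at mutual distance at least $3\epsilon/L$. For each $v\in\{0,1\}^n$ in turn, present output $3\epsilon$ on $\{x_{j,v_j}\}_j$, then output $0$ on $\{x_{j,1-v_j}\}_j$. These two phases are compatible, and each conflicts with every earlier pair. The rule therefore opens $2^n$ clusters for two models.

Algorithm 1 avoids this by the reweighting method of [15], [16]. It needs two ingredients:

- A finite set $\mathcal G$, and a subset $A_P\subset\mathcal G$ for each phase $P$. Every $f\in\mathcal F$ must have a representative that lies in $A_P$ for all phases $P$ generated by $f$.
- For each distribution $p$ on $\mathcal G$, a *net* $Y(p)\subset\mathcal F$ containing a fit of every phase with $p(A_P)\ge1/(2K)$.

---
**Algorithm 1** Deterministic Clustering

1. Give each element of $\mathcal G$ weight one. Let $p$ denote the normalized weights.
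2. On phase $P$: **while** $p(A_P)<1/(2K)$, double the weights in $A_P$.
3. Choose $g\in Y(p)$ that fits $P$, and assign $P$ to the cluster labeled $g$.
---

Algorithm 2 is for kernel classes and oblivious inputs. It combines branching weights [17] with lazy resampling [18]. A *state* is a $K$-tuple of admissible sets of phases, and it fits $P$ if one of its $K$ interpolants does. Its *children* are the states obtained by adding $P$ to one of the $K$ sets.

---
**Algorithm 2** Randomized Clustering

1. Put mass one on $(\emptyset,\dots,\emptyset)$ and make it the current state.
2. On phase $P$: remove each state that does not fit $P$, giving a fraction $1/(2K)$ of its mass to each child. Let $p$ and $p'$ be the normalized masses before and after.
3. If the current state does not fit $P$, redraw it with probability proportional to $p'-p\,\mathbf 1_{\{\text{fits }P\}}$.
4. Assign $P$ to the cluster labeled by an interpolant of the current state that fits $P$.
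---

## IV. THEORETICAL ANALYSIS

Section IV-B treats the Lipschitz class. Sections IV-C and IV-D give the upper and lower bounds for kernel classes.

### A. Motivation

The cost of Algorithm 1 is the number of reweightings times the size of a net. The first factor is nearly linear in $N$ or $D$. The second factor is where the classes differ. Lipschitz functions are closed under pointwise medians, which yields very small nets, while linear functions need nets of size about $D$.

The lower bound realizes both factors at once. A construction on a binary tree forces $\Omega(D)$ clusters into use while revealing almost nothing about the models, so it can be replayed many times. Between replays, one new coordinate makes half of the reused clusters useless.

### B. Lipschitz Analysis

The first lemma applies to any class.

**Lemma 1** If all nets have size at most $c$, Algorithm 1 opens at most $c(1+6K\ln|\mathcal G|)$ clusters.

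*Proof:* Each doubling multiplies the total weight by at most $1+1/(2K)$. It also doubles the weight of the representative of one of the $K$ models. After $n$ doublings, $2^{n/K}\le|\mathcal G|e^{n/(2K)}$, so $n\le6K\ln|\mathcal G|$. At most $n+1$ nets are used. ■

**Lemma 2** Let $\epsilon\le1/3$ and $\lambda=\ln(16N/\epsilon)$. The Lipschitz class has ingredients for Algorithm 1 with
$$\ln|\mathcal G|\le N\lambda,\qquad |Y(p)|\le32K^2\lambda\, e^{3\sqrt{\lambda\ln2K}}.$$

*Proof sketch:* Conditioning on a few constraints of a phase makes each remaining constraint very likely to hold. The median of a few conditioned samples then satisfies all of them. Appendix A gives the full proof. ■

**Theorem 1** For the Lipschitz class with $\epsilon\le1/3$, a deterministic rule opens at most
$$224\,K^3N\lambda^2e^{3\sqrt{\lambda\ln2K}}\tag{1}$$
clusters. If $K\ge4q$, where $q=\lceil\log_22N\rceil$, then $C_{\rm ob}\ge25^{-d}N/(4q)$. Hence both $C_{\rm ob}$ and $C_{\rm ad}$ are $N^{1\pm o(1)}$ when $d$ is fixed, $\epsilon\ge N^{-O(1)}$ and $4q\le K\le N^{o(1)}$.

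*Proof:* Lemmas 1 and 2 give (1).

For the lower bound, following [7], take a maximal set $x_1,\dots,x_n\in U$ with mutual distances at least $3\epsilon/L$. Comparing volumes gives $25^{-d}N\le n\le N$. Independently for each $s$, draw a uniform $2q$-element set $Q_s\subset\{1,\dots,4q\}$ and a uniform color $\chi_s\in Q_s$. Let
$$f_i(x)=\max_{s:\chi_s=i}\,(3\epsilon-L\|x-x_s\|)^+,$$
with an empty maximum equal to zero.

Phase $s$ consists of $(x_s,3\epsilon)$ and all $(x_r,0)$ with $r<s$ and $\chi_r\notin Q_s$. It is generated by $f_{\chi_s}$, and it can join a cluster only if all colors in that cluster lie in $Q_s$.

A cluster with at least $q$ colors is eligible with probability at most $2^{-q}$. So with probability at least $1/2$, no such cluster is eligible. The rule then picks a cluster with fewer than $q$ colors without knowing $\chi_s$, which is new to that cluster with probability at least $1/2$. The sum over clusters of $\min(q,\text{number of colors})$ thus has final expectation at least $n/4$. The expected number of clusters is at least $n/(4q)$, and averaging gives a fixed sequence. ■

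### C. Kernel Analysis: Upper Bounds

**Theorem 2** For every kernel class:

(a) If $D<\infty$, a deterministic rule opens $O(K^2D^2\log(KD)\log(2DR))$ clusters.

(b) A deterministic rule opens at most $(eK)^M$ clusters.

(c) Algorithm 2 gives $C_{\rm ob}\le K+2K^2M\ln2K$.

*Proof sketch:* Part (a) applies Lemma 1 with sampled nets. Parts (b) and (c) use the fact that the interpolant of a single model needs at most $M$ corrections. Appendix B gives the full proof. ■

### D. Kernel Analysis: Lower Bounds

The constructions use inputs of norm at most $2$ and a tolerance $\tau$. Halving inputs and outputs turns them into instances of the linear class with
$$R=4\max_i\|f_i\|^2/\tau^2.\tag{2}$$
Linear functions are identified with vectors. The proofs allow a cluster to be fit by a vector of any norm.

The first construction retires clusters. For $z\in\{\pm1\}^n$, define the phase
$$Z_j=\{(z_ae_a-z_1e_1,\,0):a<j\}\cup\{(e_j,1)\}.$$
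It is generated by $z_jz$, which is one of the two vectors $\pm z$. It depends only on $z_1,\dots,z_{j-1}$.

**Lemma 3** Let $z$ be uniform and $\tau<1/2$. Suppose phases arrive in stages $1,\dots,n$, and every phase of stage $j$ contains $Z_j$. Suppose the run through stage $j$ depends only on $z_1,\dots,z_{j-1}$ and the rule's randomness. If at least $c$ distinct clusters receive a phase in each stage, the total number $C$ of clusters satisfies $\mathbb EC\ge cn/3$.

*Proof:* A cluster opened in stage $a$ *returns* in stage $j>a$ if it receives a phase of that stage. Call the return *fatal* if $z_j\ne z_a$. Given the run through stage $j$, this has probability $1/2$.

After a fatal return, the cluster receives nothing in later stages. Otherwise its fit $g$ would satisfy $g_a,g_j\ge1-\tau$ and $|z_ag_a-z_jg_j|\le2\tau$, which is impossible. Each cluster therefore has at most one fatal return, and the expected number of returns is at most $2\mathbb EC$. Openings and returns together number at least $cn$. ■

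The second construction forces many clusters into use. Index coordinates by the nodes of a complete binary tree of depth $h$, with root $o$ and children $u0,u1$ of node $u$. For a set $W$ of nodes, define
$$P_W=\{(e_o,1)\}\cup\{(e_u-e_{u0}-e_{u1},\,0):u\text{ internal}\}\cup\{(e_u,0):u\in W\}.$$
Let $\pi_\ell$ be the indicator vector of the path from $o$ to a leaf $\ell$. It generates $P_W$ exactly when the path avoids $W$. A fit of $P_W$ is an approximate unit flow that nearly avoids $W$.

Fix $0<\eta\le1/2$ and put
$$c=\lfloor\eta2^{h-1}\rfloor,\qquad \tau=\frac{\eta}{12(h+1)^2},\qquad m=\frac{h+1}{\tau^2}=\frac{144(h+1)^5}{\eta^2}.\tag{3}$$
Assume $c\ge1$. The next lemma finds one phase that refutes any $c$ given flows and is consistent with most paths.

**Lemma 4** Given at most $c$ vectors that fit $P_\emptyset$, there is a set $W$ such that:

1. each given vector $g$ has $|g_u|>2\tau$ at some $u\in W$;
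2. the path to a uniform leaf meets $W$ with probability at most $\eta$.

*Proof:* Give a node at depth $j$ cost $2^{-j}$. It suffices to achieve property 1 with total cost at most $\eta$. For each $g$, let $V_g$ be the connected component of the root in $\{u:|g_u|>2\tau\}$.

If $V_g$ contains a leaf, put one such leaf in $W$. These leaves cost at most $c2^{-h}\le\eta/2$.

Otherwise, exactly $|V_g|+1$ children of nodes of $V_g$ lie outside $V_g$, and $|g|\le2\tau$ at each. Summing the conservation constraints over $V_g$ gives
$$1-\tau\le g_o\le\tau|V_g|+2\tau(|V_g|+1).$$
Hence $|V_g|\ge1/(3\tau)-1\ge4h(h+1)/\eta$.

Select each node independently with probability $\eta/(4(h+1))$. The selection misses one of these large sets with probability at most $ce^{-h}<1/4$. Its expected cost is $\eta/4$, so its cost is at most $\eta/2$ with probability at least $1/2$. Some selection meets both requirements; add it to $W$. ■

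A cluster whose flow is refuted may switch to another flow. The next lemma limits how often it can do so.

**Lemma 5** If $P_W$ has a fit, its minimum-norm fit $g^W$ satisfies $\tau^2\le\|g^W\|^2\le h+1$. Suppose also that $W'\supset W$ contains a node $u$ with $|g^W_u|>2\tau$, and that $P_{W'}$ has a fit. Then $\|g^{W'}\|^2\ge\|g^W\|^2+\tau^2$.

*Proof:* The root constraint gives the lower bound. For the upper bound, take any fit $g$ and build $g'$ from the root down, keeping $0\le g'_u\le g_u^+$. Set $g'_o=1-\tau$. Since $g_u^+\le g_{u0}^++g_{u1}^++\tau$, the values at the children can be chosen so that
$$g'_{u0}+g'_{u1}=(g'_u-\tau)^+.$$
Then $g'$ fits $P_W$, is nonnegative, and sums to at most one on each level. Thus $\|g'\|^2\le h+1$.

Finally, $g^{W'}$ lies in the convex set of fits of $P_W$, whose point nearest the origin is $g^W$. Hence $\|g^{W'}\|^2\ge\|g^W\|^2+\|g^{W'}-g^W\|^2$, and the two vectors differ by more than $\tau$ at $u$. ■

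The two constructions are now combined.

**Lemma 6** With the parameters (3), let $n,\kappa\ge1$ be integers such that $ncm\,\eta^\kappa\le1/2$. Suppose $K\ge2\kappa$, or that $n=1$ and $K\ge\kappa$. If
$$D\ge2^{h+1}-1+n,\qquad R\ge576(h+1+n)(h+1)^4/\eta^2,\tag{4}$$
then the linear class has $C_{\rm ad}\ge cn/6$.

*Proof:* Place the tree and $z$ on disjoint coordinates. Extend the given rule to sequences that no $K$ models generate: whenever it is undefined or would make an invalid assignment, let it open a new cluster.

*An ideal run.* Draw $z$ uniformly and run stages $j=1,\dots,n$. A stage ends once $c$ distinct clusters have received a phase in it. Until then, take each cluster used in this stage and the union $W$ of the node sets it has received in this stage. Apply Lemma 4 to the vectors $g^W$ to obtain a set $W^*$, and present $P_{W^*}\cup Z_j$. This phase has a fit, because some path avoids $W^*$.

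By Lemma 5, each phase raises the squared norm of its cluster's vector by at least $\tau^2$. A cluster therefore receives at most $m$ phases per stage, and the whole run has at most $ncm$ phases. By Lemma 3, it opens at least $cn/3$ clusters in expectation.

*Realizing the run.* Before play, draw independent uniform leaves $\ell_1,\dots,\ell_\kappa$ and take the $2\kappa$ models $(\pi_{\ell_i},\pm z)$. For $n=1$, only the $\kappa$ models $(\pi_{\ell_i},1)$ are needed. All have squared norm $h+1+n$, so (2) gives (4). The adversary follows the ideal run and stops just before the first phase that no model generates.

The ideal run is independent of the leaves. Conditioned on that run, a given phase fails only if all $\kappa$ paths meet its set $W^*$, which has probability at most $\eta^\kappa$. The run is therefore completed with conditional probability at least $1/2$, and the expected number of clusters is at least $cn/6$. Averaging over $z$ and the leaves gives a fixed choice of models. ■

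**Theorem 3** There is an absolute constant $A$ such that the linear class satisfies the following.

(a) $C_{\rm ob}\ge\frac13\lfloor\min(D,R/36)\rfloor$ for every $K\ge2$.

(b) If $D\ge16$, $K\ge A\log D$ and $R\ge AD\log^4D$, then $C_{\rm ad}\ge D^2/384$.

(c) If $\nu=\min(K,R^{1/5},\log_2D)\ge A$, then $C_{\rm ad}\ge2^{\nu/A}$.

(d) For fixed $K\ge3$, as $R\to\infty$ with $D\ge R^{K/2}$, $C_{\rm ad}\ge R^{K/2-1-o(1)}$.

*Proof:* (a) Present $Z_1,\dots,Z_n$ with models $\pm z$ and $\tau=1/3$. By (2), this needs $R\ge36n$. Apply Lemma 3 with $c=1$ and average over $z$.

The remaining parts apply Lemma 6.

(b) Take $\eta=1/2$ and $n=\lceil D/2\rceil$, and choose $h$ with $D/4<2^{h+1}\le D/2$. Then $c=2^{h-2}>D/32$ and $ncm=O(D^2\log^5D)$. So $\kappa=O(\log D)$ suffices, and $cn/6\ge D^2/384$.

(c) Take $\eta=1/2$, $n=1$, $\kappa=K$ and $h=\lfloor\nu/10\rfloor$. The hypotheses hold for large $\nu$, and the bound is $2^{h-2}/6$.

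(d) Take $n=1$ and $\kappa=K$, and define $\eta$ by $\eta^{1-K}=144\cdot2^h(h+1)^5$. Then $cm\eta^K\le1/2$. As $h\to\infty$, we have $c=\eta^{2-K+o(1)}$, while (4) asks for a ratio of $\eta^{-2-o(1)}$ and a dimension below $\eta^{1-K}$. Choose the largest $h$ that $R$ permits. ■

Theorem 3(a) matches Theorem 2(c) up to a constant for fixed $K$. Theorem 3(b) matches Theorem 2(a) up to logarithmic factors when $K$ is polylogarithmic and $R$ is polynomial in $D$. Its proof uses only $O(D^2\log^5D)$ phases, so on that instance reuse saves at most a polylogarithmic factor over opening a cluster for every phase.

## V. EXTENSIONS

### A. The Gaussian Kernel

Let $k(x,x')=e^{-\|x-x'\|^2/2}$, the kernel of [1] with unit bandwidth.

**Corollary 1** Let $R\ge1$. For the Gaussian kernel class on the unit ball of $\mathbb R^d$ with ratio $32R^{3/2}$, both $C_{\rm ob}$ and $C_{\rm ad}$ are at least their values for the linear class with $D=d$ and ratio $R$.

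*Proof:* Take a linear instance with radius $B$ and tolerance $\epsilon$, and set $r=\sqrt{\epsilon/(2B)}$. Replace each pair $(x,y)$ by the two pairs $\pm(rx,\,re^{-r^2\|x\|^2/2}y)$. A model $w$ becomes $e^{-\|x\|^2/2}\langle w,x\rangle$, which has norm at most $\|w\|$. Run a Gaussian rule with tolerance $r\epsilon/4$, for which the ratio is $32R^{3/2}$.

Expanding the kernel shows that a cluster's fit has the form
$$g(x)=e^{-\|x\|^2/2}\sum_{j\ge0}\frac{\langle t_j,x^{\otimes j}\rangle}{\sqrt{j!}},\qquad\sum_j\|t_j\|^2\le B^2.$$
The quantity $e^{r^2\|x\|^2/2}(g(rx)-g(-rx))/(2r)$ is within $\sqrt e\,\epsilon/4<\epsilon/2$ of $y$. By Cauchy–Schwarz, it is within $Br^2=\epsilon/2$ of $\langle t_1,x\rangle$. So $t_1$ fits the original phases of the cluster. ■

In terms of its own ratio $R$, the Gaussian class therefore has $C_{\rm ad}\ge2^{\Omega(R^{2/15})}$ when $R$ is large, $K=\lceil R^{2/15}\rceil$ and $d\ge2^K$. By Theorem 2(c), $C_{\rm ob}$ remains polynomial in $R$.

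### B. Merging Clusters Later

The exponential bound survives if clusters may be merged whenever their union has a fit.

**Corollary 2** Take the linear class and (3) with $\eta=1/2$ and $h\ge2$. Suppose $D\ge2^{h+1}$, $R\ge4m$ and $K\ge1+(m+1)h$. Then an adaptive adversary forces any merging rule, with probability at least $1/2$, to hold more than $c=2^{h-2}$ clusters at once.

*Proof:* While there are at most $c$ clusters, apply Lemma 4 to all their minimum-norm fits and present the resulting phase. Let $a_j$ be the largest size of a cluster whose minimum-norm fit has squared norm at most $j\tau^2$, so that $a_0=0$.

When the last phase of such a cluster arrived, its other phases formed at most $c$ clusters. By Lemma 5, each of these had squared norm at most $(j-1)\tau^2$. Hence $a_j\le1+ca_{j-1}$, and every cluster has at most $(c+1)^m$ phases.

The run thus ends within $(c+1)^{m+1}\le2^{K-1}$ phases. As in Lemma 6, $K$ independent random paths realize it with probability at least $1/2$. ■

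## VI. CONCLUSIONS

Under adversarial inputs, no rule with irrevocable, accurate clusters can keep its library near the true number of models. With logarithmically many true models, in the regimes above, the best possible size is nearly linear in the covering number for Lipschitz functions and nearly quadratic in the number of features for linear ones. For kernel classes, randomization can reduce the size exponentially, but only if the inputs do not react to the clustering.

Several gaps remain. With dimension unrestricted and $K$ polynomial in $R$, the worst case of $\log C_{\rm ad}$ is located only between $R^{1/5}$ and $R\log R$. The exact dependence on $K$ is open, as are efficient and noise-tolerant rules attaining the upper bounds.

## APPENDIX A
### PROOF OF LEMMA 2

*Proof:* Fix a cover with centers $\xi_1,\dots,\xi_N$. A *literal* is a condition $g(\xi_i)\le\theta$ or $g(\xi_i)\ge\theta$ with $\theta\in\frac\epsilon2\mathbb Z\cap[-\epsilon,1+\epsilon]$. There are at most $4/\epsilon$ thresholds and at most $\Lambda=8N/\epsilon=e^\lambda/2$ literals. Let $\mathcal G$ contain one function of the class for each attainable pattern of truth values. Then $|\mathcal G|\le(9/\epsilon)^N$.

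For a pair $(x,y)$, round $[y-\epsilon/4,y+\epsilon/4]$ outward to thresholds, and require the value at the center nearest $x$ to lie in that interval. Let $A_P$ consist of the elements of $\mathcal G$ that satisfy these literals for all pairs of $P$. The generating function satisfies them, and any function of the class that satisfies them fits $P$.

*Cores.* Fix $p$ and an integer $j\ge1$. Put $\delta=e^{-\lambda/j}/4$ and $b=\ln(2K)/\delta$. A *core* is a conjunction $a$ of at most $b$ literals with $p(a)\ge1/(2K)$. There are at most $(\Lambda+1)^b\le e^{\lambda b}$ cores. The *closure* of $a$ is the set of literals that fail with conditional probability at most $\delta$ given $a$.

If $p(A_P)\ge1/(2K)$, the literals of $P$ lie in the closure of some core. To see this, use a greedy step similar to partial identification [19]. Start from the empty conjunction, and repeatedly add a literal of $P$ whose conditional failure probability exceeds $\delta$. Each step multiplies the probability by less than $1-\delta$, and the probability never falls below $p(A_P)$. So there are at most $b$ steps.

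*Medians.* Draw $2j-1$ independent functions from $p$. Their pointwise median belongs to the Lipschitz class. All of them satisfy a given core with probability at least $(2K)^{1-2j}$.

Given this event, the median violates a literal of the closure only if at least $j$ samples do. That has probability at most $(4\delta)^j=1/(2\Lambda)$. The median therefore satisfies the whole closure with unconditional probability at least $\beta=(2K)^{1-2j}/2$.

By a union bound over cores, any number of independent medians exceeding $\lambda b/\beta$ forms a net with positive probability. Hence a net exists with size at most $8\lambda(2K)^{2j}e^{\lambda/j}$. Taking $j=\lceil\sqrt{\lambda/\ln2K}\,\rceil$ gives the claim. ■

## APPENDIX B
### PROOF OF THEOREM 2

*Proof of (a):* Let $\delta=\epsilon/(D+1)$. Let $\mathcal G$ be a subset of the ball that covers it at radius $\delta$, with $|\mathcal G|\le(1+2B/\delta)^D$. Let $A_P$ consist of its elements that are within $\delta$ of every output of $P$. By Lemma 1, it suffices to find nets of size $s=O(KD\log(KD))$. We use double sampling [20] with barycentric spanners [21].

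Draw two independent samples $Y,Y'$ of size $s\ge16K$ from $p$. Suppose $Y$ contains no fit of some phase $P$ with $p(A_P)\ge1/(2K)$. By Chebyshev's inequality, $Y'$ has at least $s/(4K)$ points in $A_P$ with conditional probability at least $1/2$.

Let $X$ be the combined multiset. For a set $J$ of at most $D+1$ of its points, let $H_J$ be the points of $X$ that are affine combinations of $J$ with coefficients in $[-1,1]$. Choose $J\subset X\cap A_P$ to span a simplex of maximum volume in the affine hull of $X\cap A_P$. Cramer's rule gives $X\cap A_P\subset H_J$. Every point of $H_J$ has error at most $(D+1)\delta=\epsilon$ on $P$.

Thus some $H_J$ with at least $s/(4K)$ points lies entirely in $Y'$. Given $X$, the split into $Y$ and $Y'$ is uniform, so this has probability at most $(2s)^{D+1}2^{-s/(4K)}$. The probability that $Y$ is not a net is at most twice this, which is below one for the stated $s$. ■

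*Correction bound.* Consider phases from one model, each of which is not fit by the minimum-norm interpolant of its predecessors. There are at most $M$ of them. Indeed, each phase strictly shrinks the affine space of interpolants, so there are at most $D$. It also moves the minimum-norm interpolant by more than $\epsilon$, which raises its squared norm by more than $\epsilon^2$. That squared norm never exceeds $B^2$.

*Proof of (b):* Keep a list of phases. As cluster labels, use $\mu_{\mathcal S}$ for all admissible subsets $\mathcal S$ of the list with $|\mathcal S|\le M$. Add a phase to the list when no label fits it, after which its own interpolant does.

By induction and the correction bound, each model contributes at most $M$ phases to the list, and their joint interpolant is always a label. The number of labels is therefore at most $\sum_{j\le M}\binom{KM}{j}\le(eK)^M$. ■

*Proof of (c):* Let $\delta_s$ be the fraction of mass that does not fit phase $s$. Step 2 multiplies the total mass by at most $1-\delta_s/2$. Follow the line of states that always adds an unfit phase to the set indexed by its true model. By the correction bound, this line branches at most $KM$ times, so it keeps mass at least $(2K)^{-KM}$. Hence
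$$\sum_s\delta_s\le2KM\ln2K.$$

Fitting states lose no mass, and the total mass does not increase. The measure in Step 3 is therefore nonnegative, with total $\delta_s$. For a fixed sequence of phases, induction shows that the current state has law $p'$ after every phase. Every state in the support of $p'$ fits that phase, so Step 4 is possible. The state changes with probability $\delta_s$, and each state supplies at most $K$ labels. The expected number of clusters is at most $K(1+\sum_s\delta_s)$. ■
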